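# Ranks and Lie Groups: What Invariant Dependency Measures Can Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information is unchanged by every reparametrization of the variables, but it cannot be estimated uniformly. The copula-based kernel measure is unchanged by increasing transformations, and it can. We determine what is possible for a general symmetry group. Let $G$ be any group of diffeomorphisms of $\mathbb R^p$ whose smooth flows act transitively. We construct a quotient of $\mathbb R^p$ with two factors: $G$ acts on the first by monotone changes of scalar coordinates, and on the second through a finite-dimensional Lie group. Every invariant statistic and every uniformly estimable invariant functional depends on this quotient alone. Conversely, one invariant kernel measure detects all dependence that survives in the quotient, and it has a robust estimator with a dimension-free parametric rate. This gives a necessary and sufficient condition for the existence of a consistent invariant test of independence.

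## 1. Introduction

A measure of dependence should not change when the variables are recorded in a different but equivalent way. For scalar variables, Schweizer & Wolff (1981) expressed this as invariance to monotone transformations. Póczos, Ghahramani & Schneider (2012) met this requirement by applying the Maximum Mean Discrepancy (MMD) to the copula. Their measure vanishes exactly at independence, and the error bounds for its rank estimator do not depend on the distribution. Mutual information has much more invariance, but no such estimator (Pichler et al., 2020).

Random vectors admit a great many groups between these extremes. Invariant measures have been built one group at a time: for rigid motions (Gretton et al., 2005), similarities (Székely et al., 2007; Shi et al., 2022), affine maps (Dueck et al., 2014), and coordinatewise monotone maps (Weihs et al., 2018). On the negative side, Kong (2026) shows that on finite alphabets the data processing inequality severely restricts unbiased estimation. Transformation groups themselves have been classified, under various hypotheses, on the line (Narens, 1981) and the circle (Giblin & Markovic, 2006), and partly on the sphere (Kwakkel & Tal, 2013). These results do not say which dependence remains detectable under a general group.

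*This paper makes three contributions.* They hold for every group of diffeomorphisms of $\mathbb R^p$ with transitive flows. The group need not be connected or finite-dimensional, and it need not contain any translation or dilation.

(i) We construct the *visible factor* of the group and find its structure (Theorem 4).

(ii) We prove that invariant inference sees nothing else, even when all densities are smooth (Theorem 5).

(iii) We give an invariant kernel measure that detects all dependence between visible factors and is estimable at rate $m^{-1/2}$ (Theorem 7).

It follows that the invariance of the copula is the only infinite-dimensional kind compatible with consistent testing (Corollary 8).

The idea is that the infinite-dimensional part of a group moves generic sample points independently of each other. In those directions an invariant statistic can change only by jumping across a hypersurface. We show that a jump can occur only in the direction of a scalar coordinate that the group transforms monotonically. All proofs are in the Appendix.

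**Notation**: $\mathbf X=(X^1,\dots,X^d)$ has law $P$, where $X^l\in\mathbb R^{p_l}$ and $d\ge2$. The product of the laws of the $X^l$ is $P^\otimes$, and $\mathbf X_{1:m}$ is an i.i.d. sample. Smooth means $C^\infty$. On manifolds, "null" and "absolutely continuous" refer to Lebesgue measure in charts. Maps and vector fields act on a tuple by acting on all of its points.

## 2. Maximum Mean Discrepancy and Invariance

Let $k$ be a bounded kernel, and let $\mathbf X,\mathbf X'\sim P$ and $\mathbf Y,\mathbf Y'\sim Q$ be independent. The squared MMD (Borgwardt et al., 2006) is
$$\mathcal M^2[k,P,Q]=\mathbb E\big[k(\mathbf X,\mathbf X')+k(\mathbf Y,\mathbf Y')-k(\mathbf X,\mathbf Y')-k(\mathbf X',\mathbf Y)\big].\tag{1}$$
If $k$ is the indicator that two points share a cell of a countable partition, then (1) equals $\sum_C(P(C)-Q(C))^2$.

Let $G_l$ be a group of diffeomorphisms of $\mathbb R^{p_l}$, and put $\mathbf G=G_1\times\dots\times G_d$. Let $\mathcal P_0$ be the set of laws with smooth, compactly supported densities. A *model* is a $\mathbf G$-stable set of absolutely continuous laws that contains $\mathcal P_0$.

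**Definition 1.** *A real functional $I$ on a model is* invariant *if $I(gP)=I(P)$ for all $g\in\mathbf G$. It is a* dependence measure *if $I(P)\geq0$, with equality exactly when $P=P^\otimes$. It is* uniformly estimable *if some Borel, possibly randomized, estimators $T_m$ satisfy*
$$\sup_P\Pr\big(|T_m(\mathbf X_{1:m})-I(P)|>\epsilon\big)\to0\qquad\text{for every }\epsilon>0.$$

The estimators need not be invariant.

## 3. The Visible Factor

**Definition 2.** *A group $G$ of diffeomorphisms of $\mathbb R^p$ is* homogeneous *if there is a set $\mathcal V$ of complete smooth vector fields whose flows lie in $G$, whose values span every tangent space, and which satisfies $g_*\mathcal V=\mathcal V$ for all $g\in G$.*

By the orbit theorem (Appendix A), this says that the smooth flows in $G$ generate a transitive group. For example, every group that contains the translations is homogeneous. Fix any such $\mathcal V$, and let $\mathfrak g$ be the Lie algebra that it generates.

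Let $\mathfrak g_x^k$ consist of the fields in $\mathfrak g$ whose derivatives of order less than $k$ vanish at $x$. Put $\mathfrak i_k=\sum_x\mathfrak g_x^k$. The values of $\mathfrak i_k$ form a $G$-invariant subbundle of the tangent bundle. These subbundles decrease with $k$, so they are eventually equal to one subbundle $D$.

**Definition 3.** *A covector $\xi$ at $x$ is* ordinal *if $\xi|_{D_x}\ne0$ and $\{v\in\mathfrak g:\xi(v(x))=0\}$ is a Lie subalgebra. The* blind subbundle *$B$ consists of the vectors of $D$ that every ordinal covector annihilates.*

**Theorem 4** (Visible factor). *Let $G$ be homogeneous. There is a smooth fibre bundle*
$$\pi:\mathbb R^p\to O\times N$$
*with connected fibres and $\ker d\pi=B$. Every $g\in G$ induces a product map $g_O\times g_N$ on the base, and the following hold.*

*(i) There is a local diffeomorphism $t=(t^1,\dots,t^r):O\to\mathbb R^r$ such that $t^j\circ g_O=f_j\circ t^{\tau(j)}$. Here the permutation $\tau$ and the strictly monotone functions $f_j$ depend on $g$.*

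*(ii) $N$ is contractible, and $\mathfrak g$ induces on it the Lie algebra $\mathfrak l$ of a transitive action of a connected Lie group. Each $g_N$ belongs to the finite-dimensional Lie group of diffeomorphisms that normalize $\mathfrak l$.*

Either factor may be a point.

## 4. Dependence Estimation

From now on each $G_l$ is homogeneous, with visible factor $\pi_l$. We write $\boldsymbol\pi=\pi_1\times\dots\times\pi_d$.

**Theorem 5** (Nothing else is visible).

*(i) Let $h(\mathbf x_1,\dots,\mathbf x_n)$ be a real Borel statistic with $h\circ g=h$ a.e. for each $g\in\mathbf G$. Then $h$ is a.e. equal to a function of $\boldsymbol\pi(\mathbf x_1),\dots,\boldsymbol\pi(\mathbf x_n)$.*

*(ii) If $I$ is invariant and uniformly estimable on a model, then $I(P)$ depends only on the law of $\boldsymbol\pi(\mathbf X)$.*

For the converse, we let some sample points, called anchors, cut the visible factor into cells. Such partitions appear in the tests of Hoeffding (1948) and Heller et al. (2013). On the Lie factor, ours extend the data-driven coordinates of Chaudhuri & Sengupta (1993).

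**Lemma 6** (Anchored partitions). *To each $a\in(O\times N)^n$, $n\ge1$, one can assign a countable partition of $O\times N$, with cells $C_a(y)\ni y$, such that:*

*(i) the relation $y'\in C_a(y)$ is Borel in $(a,y,y')$, and $C_{ga}(gy)=gC_a(y)$ for $g\in G$;*

*(ii) if $a_1,a_2,\dots$ are i.i.d. from an absolutely continuous law $\mu$, then almost surely, for $\mu$-a.e. $y$, each neighbourhood of $y$ contains $C_{a_{1:n}}(y)$ for all large $n$.*

Draw $n$ anchors from $P$ and use their images under $\pi_l$ to partition the $l$-th visible factor. Let $k_n(\mathbf x,\mathbf x')$ be the indicator that $\pi_l(x^l)$ and $\pi_l(x'^l)$ share a cell for every $l$. Define
$$I_{\mathbf G}(P)=\sum_{n\ge1}2^{-n}\,\mathbb E\,\mathcal M^2[k_n,P,P^\otimes],\tag{2}$$
where the expectation is over the anchors.

To estimate the $n$-th expectation, split the sample into $\lfloor m/s_n\rfloor$ batches of size $s_n=n+2d+2$. A batch supplies $n$ anchors, two draws from $P$, and two draws from $P^\otimes$, each assembled from $d$ observations. Evaluate the bracket in (1) on each batch and average. Use zero if there is no batch. Substituting these averages into (2) defines $\widehat I_{\mathbf G}$.

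**Theorem 7** (Everything visible is detected). *Both $I_{\mathbf G}$ and $\widehat I_{\mathbf G}$ are invariant. For every law $P$,*
$$\mathbb E\big(\widehat I_{\mathbf G}(\mathbf X_{1:m})-I_{\mathbf G}(P)\big)^2\le\frac{16(d+2)}m .$$
*Replacing one observation changes $\widehat I_{\mathbf G}$ by at most $16(d+2)/m$. If each $X^l$ has a density, then $I_{\mathbf G}(P)=0$ if and only if $\pi_1(X^1),\dots,\pi_d(X^d)$ are independent.*

**Corollary 8.** *Let $G_1=\dots=G_d=G$ be homogeneous. The following are equivalent.*

*(a) Some invariant dependence measure on $\mathcal P_0$ is uniformly estimable.*

*(b) Some sequence of invariant independence tests has pointwise asymptotic level below one on $\mathcal P_0$ and is consistent against every alternative in $\mathcal P_0$.*

*(c) $I_{\mathbf G}$ characterizes independence whenever each $X^l$ has a density.*

*(d) $\pi$ is a diffeomorphism.*

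*(e) Near some point there are coordinates $(t^1,\dots,t^r,y)$ in which every $v\in\mathfrak g$ has the form*
$$v=\varphi_1(t^1)\,\partial_{t^1}+\dots+\varphi_r(t^r)\,\partial_{t^r}+\eta(y),$$
*where $\eta$ lies in a fixed finite-dimensional space of vector fields in the variables $y$.*

## 5. Feature Selection

Póczos et al. (2012) argue that feature selection should not depend on how the features are recorded. Theorem 5 identifies the cost of this requirement for vector features.

Let the score of a feature $X$ against a real target $Y$ be uniformly estimable, invariant under $G$ in $X$, and invariant under shifts of $Y$. Suppose that $B\ne0$. Choose local coordinates in which $\pi$ does not depend on the first coordinate. Give $X$ independent coordinates with smooth densities in this chart, and let $Y$ be the first coordinate plus small, smooth, independent noise. The mutual information of $X$ and $Y$ can be arbitrarily large. Yet by Theorem 5, $X$ receives exactly the same score as an independent copy of $X$. If $B=0$, the score (2) never makes this mistake.

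## 6. Illustrations

### 6.1. Enlarging the Copula Group

Suppose $G$ contains all coordinatewise increasing diffeomorphisms, and let $\mathcal V$ consist of all generators of smooth flows in $G$. The fields $\varphi(x^j)\partial_j$ with compactly supported $\varphi$ lie in every $\mathfrak i_k$, so $D$ is the whole tangent bundle. The kernel of an ordinal covector is preserved by all diagonal matrices (Appendix A, Step 1), so the covector is a multiple of some $dx^j$.

Hence $\pi$ keeps a subset of the coordinates. If $G$ contains even one map that is not coordinatewise monotone up to a permutation, an entire coordinate is lost. For the group of increasing triangular maps, only the first coordinate survives.

### 6.2. Enlarging the Rigid Motions

Let $p\ge2$ and let $G$ contain the rigid motions. There are only finitely many ordinal lines at a point (Appendix A, Step 2), so rotation invariance excludes them. It also forces $B=D$ to be zero or the whole tangent bundle. By Lemma 9, $D=0$ exactly when $\dim\mathfrak g<\infty$. Thus either $\mathfrak g$ is finite-dimensional and all dependence is detectable, or every invariant statistic is a.e. constant.

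### 6.3. One Nonlinear Layer

Let $G$ be generated by the translations of $\mathbb R^2$ and one smooth map $(x,y)\mapsto(x,y+\psi(x))$. Let $\mathcal V$ consist of the images of the constant fields. Then $\mathfrak g=\mathbb R\partial_x\oplus W\partial_y$, where $W$ is spanned by the constants and the translates of $\psi',\psi'',\dots$.

The space $W$ is finite-dimensional exactly when $\psi$ is an exponential polynomial, and then (e) holds. Otherwise Lemma 9 gives $D=\mathbb R\partial_y$. No covector $dy-c\,dx$ is ordinal: bracket $\partial_x+c\partial_y$ with $f\partial_y$, where $f\in W$ has a simple zero at the point. So $\psi=\sin$ costs nothing, whereas $\psi=\tanh$ erases $y$.

### 6.4. The Role of the Hypotheses

The flow $z\mapsto e^{is|z|^2}z$ on $\mathbb C$ satisfies (e) but is not homogeneous. The maps $(x,\theta)\mapsto(x+a,\theta+bx+c)$ form a transitive Lie group, but they act on a cylinder. In both cases, Fourier expansion in the angles shows that invariant statistics ignore the angles. Neither homogeneity nor the topological assumption can therefore be dropped from Corollary 8.

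## 7. Discussion and Conclusion

For every homogeneous group on $\mathbb R^p$, we identified exactly the dependence that invariant methods can detect. It is carried by ordinal coordinates and a Lie geometry, and all of it is captured by one kernel measure with a parametric rate. The results are coordinate-free, so they also apply to simplices, cones of positive definite matrices and any other space diffeomorphic to $\mathbb R^p$.

The bound in Theorem 7 controls estimation error and gives no lower bound on the signal at a given alternative. We do not claim that the estimator can be computed efficiently for every group.

## Appendix

In A–C we work with one homogeneous group on $M=\mathbb R^p$. Fix $o\in M$, and let $q$ be the rank of $D$. Write $\phi^w_s$ for the flow of $w\in\mathcal V$, and $G_0$ for the group generated by these flows.

If $w_1,\dots,w_p\in\mathcal V$ form a basis at $x$, put
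$$\Phi(s)=\phi^{w_1}_{s_1}\circ\dots\circ\phi^{w_p}_{s_p}.\tag{3}$$
Then $s\mapsto\Phi(s)x$ is a diffeomorphism near $0$. Hence $G_0$ is transitive, and every $G_0$-invariant family of tangent subspaces, such as $B$, is a smooth subbundle.

### A. Proof of Theorem 4

A *formal 1-form* at $x$ is a 1-form with formal power series coefficients. It acts on a vector field through the Taylor series at $x$. Call it *rigid* if it annihilates a subspace of finite codimension in $\mathfrak g$. Let $\mathfrak n$ consist of the fields of $\mathfrak g$ with all values in $D$. The use of ideals defined by finite jets follows the formal theory of transitive Lie algebras (Guillemin, 1968).

**Lemma 9.**

*(i) $\mathfrak n$ is an ideal and contains $\mathfrak i_k$ for large $k$. In particular, it has finite codimension and spans $D$.*

*(ii) If an ideal $\mathfrak a$ contains some $\mathfrak g^k_x$, then $(\phi_s^w)^*v=e^{s\,\mathrm{ad}\,w}v$ in $\mathfrak g/\mathfrak a$, for all $v\in\mathfrak g$ and $w\in\mathcal V$.*

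*(iii) Rigid forms annihilate all sections of $D$.*

*(iv) For every $x$, each subspace of finite codimension in $\mathfrak n$ contains $q$ fields whose determinant, in a frame of $D$, has nonzero Taylor series at $x$.*

*Proof.* (i) The flows preserve $D$, so bracketing with $\mathfrak g$ preserves the sections of $D$. The rest follows from the definition of $D$.

(ii) The class $c(s)$ of $(\phi^w_s)^*v$ is a linear function of a finite jet at $x$. It is therefore smooth in $s$, and it solves the finite-dimensional equation $c'=(\mathrm{ad}\,w)c$.

(iii) The rigid forms at $x$ are a module over the Noetherian ring of power series, and this module is finitely generated. So their common annihilator $\mathfrak a\subset\mathfrak g$ has finite codimension.

If $\omega$ annihilates a subspace $\mathfrak b$ and $w\in\mathfrak g$, then the Lie derivative $L_w\omega$ annihilates $\{v\in\mathfrak b:[w,v]\in\mathfrak b\}$. Thus $L_w$ preserves rigidity, and the identity $\omega([w,v])=w(\omega(v))-(L_w\omega)(v)$ shows that $\mathfrak a$ is an ideal.

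This ideal is cut out by linear functionals that each depend on a finite jet at $x$. Finitely many of them suffice, so $\mathfrak a\supset\mathfrak g_x^k$ for large $k$. By (ii), $\mathfrak a$ is $G_0$-invariant. It therefore contains $\mathfrak i_k$, which contains a local frame of $D$.

(iv) Otherwise the Taylor series of these fields span a space of dimension less than $q$ over the fraction field. Clearing denominators in a linear equation for this space gives a rigid form that contradicts (iii). ∎

A *$\mathfrak g$-space* is a connected manifold $Y$ with a homomorphism $v\mapsto v^Y$ from $\mathfrak g$ to its vector fields, subject to one condition. For each $w\in\mathcal V$, the field $w^Y$ must be complete, and its time-$s$ flow must pull $v^Y$ back to $((\phi_s^w)^*v)^Y$. A map between $\mathfrak g$-spaces is *equivariant* if it commutes with these flows.

The orbit theorem (Sussmann, 1973) states that the orbits of a group generated by smooth flows are connected immersed submanifolds. Their tangent spaces are spanned by the images of the generating fields under the group. In a $\mathfrak g$-space, the tangent spaces of the orbits are therefore spanned by $\mathcal V$, or equivalently by $\mathfrak g$. The next lemma is the graph argument of Palais (1957).

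**Lemma 10.** *(i) A smooth equivariant map to a transitive $\mathfrak g$-space is a surjective fibre bundle. (ii) If $v^Y(y)=0$ for all $v\in\mathfrak g^1_o$, there is a smooth equivariant map $M\to Y$ that sends $o$ to $y$.*

*Proof.* (i) The map is a surjective submersion. Form $\Phi$ as in (3) at a point of the target. Then $(s,z)\mapsto\Phi(s)z$, with $z$ in the fibre, is a local trivialization.

(ii) The orbit of $(o,y)$ in $M\times Y$ projects to $M$ by a local diffeomorphism. By (i) this is a covering, and $M$ is simply connected. So the orbit is the graph of the required map. ∎

**Step 1: ordinal covectors give foliations.** Let $\xi$ be ordinal at $o$. If $w(o)=0$, then $[w,v](o)=-dw(o)v(o)$, so the matrix $dw(o)$ preserves $\ker\xi$. Apply Lemma 10 to the bundle of tangent hyperplanes. It extends $\ker\xi$ to a $G_0$-invariant hyperplane field, locally $\ker\omega$, and $\omega$ is ordinal at every point.

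For $v\in\mathfrak g$, the form $L_v\omega$ is a multiple of $\omega$. At a point where $\omega(v)=\omega(w)=0$, with $v,w\in\mathfrak g$, this gives $d\omega(v,w)=\omega([v,w])=0$. By Frobenius' theorem, the hyperplane field defines a foliation. If $f$ is a local submersion defining it, invariance means that $vf$ is a function of $f$ for each $v\in\mathfrak g$.

**Step 2: distinct ordinal lines are linearly independent on $D$.** We use the classical lowest-order argument of web geometry. Suppose that $\xi_1,\dots,\xi_J$ is a minimal family of pairwise non-proportional ordinal covectors that is dependent on $D_o$. Choose local submersions $f_j$ for their foliations, with $f_j(o)=0$ and $df_j(o)=\xi_j$.

By invariance, $\sum c_j\,df_j=0$ on $D$ near $o$, with smooth nonvanishing $c_j$. For $v\in\mathfrak n\cap\mathfrak g_o^J$, write $vf_j=\varphi_j(f_j)$. Then
$$\sum_j c_j\,\varphi_j(f_j)=0,$$
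and each $\varphi_j$ vanishes to order at least $J$. If some $\varphi_j$ had a nonzero Taylor series, the terms of lowest order would give a linear relation among $\xi_1^k,\dots,\xi_J^k$ with $k\geq J$. Such powers of pairwise non-proportional linear forms are independent. Hence $df_1$ is rigid, contrary to Lemma 9(iii).

There are therefore $r\le q$ ordinal foliations, and $G$ permutes them.

**Step 3: the factor $O$.** Fix one ordinal foliation. For $v,w\in\mathfrak g$, the set where $w$ is transverse is a union of leaves. On that set, the ratio of the transverse components of $v$ and $w$ is constant along leaves.

If all these ratios were locally constant, $\omega$ would be rigid. So some ratio has nonzero differential at some point, and by homogeneity every point has such a ratio. Hence every point has a foliation chart whose plaques lie in distinct leaves. In particular, leaves are closed.

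The leaf space is Hausdorff. Indeed, let $x_i\to x$ and $x_i'\to x'$, with $x_i$ and $x_i'$ in one leaf. Write $x_i=\Phi(s_i)x$ with $s_i\to0$. The points $\Phi(s_i)^{-1}x_i'$ lie in the leaf of $x$ and tend to $x'$, so $x'$ lies in that leaf too.

The leaf space is thus a line or a circle. If it were a circle, the quotient map would lift to $\mathbb R$. The lift would be constant on leaves and would give a continuous section of $\mathbb R\to S^1$, which is impossible.

We obtain an equivariant map $t:M\to\mathbb R^r$ whose components $G$ permutes and transforms monotonically. By Step 2, $dt$ is surjective on $D$. Let $O$ be the universal cover of the open set $t(M)$, and denote the covering map by $t$ as well. Then $O$ is a $\mathfrak g$-space whose tangent spaces are spanned by $\mathfrak n$.

**Step 4: the factor $N$.** Realize $\mathfrak l=\mathfrak g/\mathfrak n$ as the right-invariant fields on a simply connected Lie group $L$. By Lemma 9(ii), the homogeneous spaces of $L$ are $\mathfrak g$-spaces. Let $H$ be the connected subgroup corresponding to the image $\mathfrak h$ of $\mathfrak g_o^1$. Put $N=L/\overline H$, which is simply connected. Lemma 10 gives a fibre bundle $M\to N$, with fibre $F$, say.

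We show that $N$ is contractible, following Borel & Serre (1950). Over any field, let $a$ and $b$ be the top degrees in which $N$ and $F$ have nonzero homology. In the Serre spectral sequence the corner term $H_a(N)\otimes H_b(F)$ survives. Since $M$ is contractible, $a=b=0$. Thus $N$ is acyclic and simply connected, hence contractible.

The homotopy sequence of $L\to N$ now shows that $\overline H$ is simply connected. The normalizer of $\mathfrak h$ is closed, so $H$ is normal in $\overline H$. A connected normal Lie subgroup of a simply connected Lie group is closed. Therefore $H=\overline H$.

**Step 5: the map $\pi$.** The space $O\times N$ is transitive, because $\mathfrak n$ spans the tangent spaces of $O$ and acts trivially on $N$. Lemma 10 gives a fibre bundle $\pi:M\to O\times N$. Its fibres are connected because the base is simply connected.

We have $d\pi(v(o))=0$ exactly when $dt(v(o))=0$ and $v\in\mathfrak n+\mathfrak g_o^1$, that is, when $v(o)\in B_o$. By equivariance, $\ker d\pi=B$ everywhere.

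Every $g\in G$ preserves $B$, so it descends to the base. It also preserves $D$ and $\ker dt$, whose images are the tangent bundles of the two factors. Hence it descends to a product map. Finally, $g$ normalizes $\mathfrak g$, so $g_N$ normalizes $\mathfrak l$. The Lie structure of this normalizer is described in Appendix C. ∎

### B. Proof of Theorem 5

Let $\Sigma_n\subset M^n$ be the closed set of tuples at which the evaluation map $\mathfrak n\to D_{x_1}\oplus\dots\oplus D_{x_n}$ is not onto.

**Lemma 11.** *$\Sigma_n$ is contained in a countable union of smooth hypersurfaces.*

*Proof.* Fix a tuple, and choose coordinates $y_i$ and frames of $D$ near its points. Suppose that all $nq\times nq$ minors of the evaluation map have zero Taylor series there. Linear algebra over the fraction field gives a nontrivial formal relation
$$\sum_i\big\langle\omega_i(y_1,\dots,y_n),v(y_i)\big\rangle=0\qquad(v\in\mathfrak n),$$
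where the $\omega_i$ are covectors on $D$ with power series coefficients.

Say $\omega_1\ne0$, and choose a monomial in $y_2,\dots,y_n$ whose coefficient $\omega(y_1)$ in $\omega_1$ is nonzero. Comparing coefficients of this monomial shows that $\omega(v)=0$ whenever $v\in\mathfrak n$ vanishes to sufficiently high order at $x_2,\dots,x_n$. This contradicts Lemma 9(iii).

So locally $\Sigma_n$ lies in the zero set of a smooth function $f$ that has a nowhere vanishing derivative of some order. This zero set is covered by the hypersurfaces $\{\partial^\beta f=0,\ d\partial^\beta f\ne0\}$. ∎

The next lemma is the central step. Its use of finite jets is modelled on arguments with Segre varieties in CR geometry (Baouendi et al., 1999).

**Lemma 12.** *Let $S=\{\rho=0\}\subset M^n$ be a hypersurface, with $d\rho\ne0$, through $(x_1,\dots,x_n)$. Suppose that $(v\rho)|_S$ has zero Taylor series at this tuple for every $v\in\mathfrak g$. Then the partial differential $\xi=d_{x_1}\rho$ either vanishes on $D_{x_1}$ or is ordinal. In both cases it vanishes on $B_{x_1}$.*

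*Proof.* Assume $\xi|_D\ne0$. Choose coordinates $(y,z)\in\mathbb R^{p-1}\times\mathbb R$ centred at $x_1$, and coordinates $a$ centred at $(x_2,\dots,x_n)$, in which $S$ is a graph $z=u(y,a)$. We may take $\rho=z-u$. Put $\nu=dz-\partial_yu\,dy$. The hypothesis is the formal identity
$$\big\langle\nu(y,a),\,v(y,u(y,a))\big\rangle=\sum_j\partial_{a_j}u(y,a)\,V_j(a),\tag{4}$$
where the $V_j$ are the components of $v$ acting on the last $n-1$ points.

At the origin, the left side of (4) is nonzero for some $v$. So $d_au(0)\ne0$, and we may choose the coordinates $a=(a_0,b)$ with $a_0=u(0,a)$. Put $U(y,b)=u(y,0,b)$, so that $U(0,b)=0$. We claim that $\partial_bU=0$ as a formal series.

Let $\mathbb K$ be the fraction field of $\mathbb R[[b]]$. The series $\partial_{a_j}u(y,0,b)$ span a finite-dimensional subspace of $\mathbb K[[y]]$. For some $k$, therefore, this subspace has no nonzero element of order at least $k$ in $y$. Set $a_0=0$ in (4) and take $v\in\mathfrak g^k_{x_1}$. The right side lies in this subspace, and the left side has order at least $k$ in $y$. So both vanish.

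By Lemma 9(iv), some $q$ fields of $\mathfrak n\cap\mathfrak g^k_{x_1}$ have a nonzero formal determinant $f(y,z)$. After the substitution $z=U$, all of them are annihilated by the nonzero covector $\nu|_D$. Hence $f(y,U(y,b))=0$. If $\partial_bU\ne0$, repeated differentiation in $b$ and cancellation give $(\partial_z^if)(y,U)=0$ for all $i$. Setting $b=0$ and expanding around $z=U(y,0)$ then gives $f=0$, a contradiction. This proves the claim.

Now set $a=0$ in (4). By the claim, the right side reduces to $\partial_{a_0}u(y,0)V_0(0)$. Evaluation at $y=0$ gives $V_0(0)=\xi(v(x_1))$. Thus $\xi(v(x_1))=0$ if and only if $v$ is formally tangent to the hypersurface $z=u(y,0)$. The fields with this property form a Lie subalgebra. ∎

**Proof of (i).** We may assume that $h$ is bounded. First consider one block, so that $h$ is a function on $M^n$. Invariance gives $vh=0$, in the sense of weak derivatives, for all $v\in\mathcal V$ and hence for all $v\in\mathfrak g$.

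For a local section $e$ of $B$, let $e_1$ denote $e$ acting on the first point only. Let $T$ be the complement of the largest open set on which $e_1h=0$ for all such $e$. It is closed and $G_0$-invariant. Off $\Sigma_n$, each $e_1$ is locally a smooth combination of fields from $\mathfrak n$. So $T\subset\Sigma_n$.

Suppose $T\ne\emptyset$. By Lemma 11 and Baire's theorem, there are an open set $W$ and a hypersurface $S=\{\rho=0\}$ in $W$ with $\emptyset\ne T\cap W\subset S$. Since $T$ is invariant, the fields of $\mathcal V$, and hence those of $\mathfrak g$, preserve the ideal of smooth functions that vanish on $T\cap W$. So $v\rho=0$ on $T\cap W$.

A smooth function has zero Taylor series at each density point of its zero set. Lemma 12 therefore gives $e_1\rho=0$ at all density points of $T\cap W$ in $S$, hence at almost every point of $T\cap W$ for surface measure.

Let $e$ be nonvanishing, and take a flow box for $e_1$ inside $W$. Project $S$ along the flow lines onto a transversal. The points where $e_1\rho=0$ are critical, so their image is null by Sard's theorem. The other points of $T$ form a null subset of $S$, so their image is null too.

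Thus, over any compact time interval, the flow segments that avoid $T$ form an open set of full measure in the transversal. On these segments $h$ is a.e. independent of time. It follows that $e_1h=0$ throughout the box. Applying this to local frames of $B$ gives $T\cap W=\emptyset$, a contradiction.

The same argument applies to each of the $n$ points. For several blocks, apply it after integrating $h$ against a test function of the other blocks. All weak derivatives of $h$ along the fibres of $\boldsymbol\pi\times\dots\times\boldsymbol\pi$ then vanish. This map is a fibre bundle with connected fibres, which proves (i).

**Proof of (ii).** Compose $I$ and $T_m$ with $\frac12+\frac1\pi\arctan$, and average out any randomization. Then $0\le T_m\le1$ and
$$\epsilon_m:=\sup_P|\mathbb E_PT_m-I(P)|\to0.$$
For $n>m$, let $h(\mathbf x_{1:n})$ be the average of $T_m$ over all ordered $m$-tuples of distinct indices. Let $Q_\delta\in\mathcal P_0$ be the empirical law of $\mathbf x_{1:n}$ convolved with a smooth bump of radius $\delta$.

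A sample of size $m$ from $Q_\delta$ uses distinct bumps with probability at least $1-m^2/n$. Fix $g\in\mathbf G$. Lebesgue's differentiation theorem, applied to $T_m$ and $T_m\circ g$, gives for a.e. $\mathbf x_{1:n}$
$$\limsup_{\delta\to0}|\mathbb E_{Q_\delta}T_m-h(\mathbf x_{1:n})|\le\frac{m^2}n,\qquad \limsup_{\delta\to0}|\mathbb E_{gQ_\delta}T_m-h(g\mathbf x_{1:n})|\le\frac{m^2}n.$$
Since $I(gQ_\delta)=I(Q_\delta)$, we obtain $|h\circ g-h|\le\gamma:=2\epsilon_m+2m^2/n$ a.e.

Let $h^*$ be the essential supremum of the family $\{h\circ g:g\in\mathbf G\}$. It is a.e. invariant under each $g$, and $h\le h^*\le h+\gamma$ a.e. If $P$ and $Q$ in the model have the same image under $\boldsymbol\pi$, then $\mathbb E_Ph^*=\mathbb E_Qh^*$ by (i). As $h$ and $T_m$ have the same expectation under every law, $|I(P)-I(Q)|\le2\epsilon_m+\gamma$. Let $n\to\infty$ and then $m\to\infty$. ∎

### C. Proof of Lemma 6

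It suffices to partition each factor separately and take products of cells.

**The factor $O$.** Lemma 11 implies that almost every tuple in $O^{n+1}$ has an open $G$-orbit. There are only countably many open orbits. Put $y$ and $y'$ in the same cell if $(a,y)$ and $(a,y')$ lie in the same open orbit, or if neither lies in an open orbit. This gives (i).

Almost surely, $\mu$-a.e. $y$ has three properties:

- every tuple $(a_{1:n},y)$ has an open orbit;
- $y$ is a limit of anchors;
- each $t^j(y)$ is approached from both sides by values $t^j(a_i)$.

Moreover, for $j\ne j'$ the pair $(t^j,t^{j'})$ has a density under $\mu$, so both concordant and discordant pairs of anchors occur. For large $n$, any $g\in G$ that fixes $a_1,\dots,a_n$ therefore has $\tau=\mathrm{id}$, and its functions $f_j$ are increasing and fix the anchor values.

Let $W$ be a small neighbourhood of $y$ on which $t$ is a diffeomorphism. Choose an open box $R\ni t(y)$ with $\overline R\subset t(W)$, whose sides end at anchor values. Then $R'=W\cap t^{-1}(R)$ is a connected component of $t^{-1}(R)$, and it contains an anchor. For large $n$, every $g$ that fixes $a_{1:n}$ preserves $t^{-1}(R)$ and fixes a point of $R'$, so it preserves $R'$. Hence the cell of $y$ lies in $W$. This gives (ii).

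**The factor $N$.** Regard $\mathfrak l$ as an algebra of vector fields on $N=L/H$, and let $\mathfrak l_x$ consist of the fields that vanish at $x$. The diffeomorphisms commuting with $L$ form a Lie group $Z\cong N_L(H)/H$, with algebra of fields $\mathfrak z$. It acts freely, properly and analytically. Since $H$ is connected, its orbits are the fibres of $x\mapsto\mathfrak l_x$.

Replace $\mathfrak l$ by $\mathfrak l+\mathfrak z$, which is still normalized by every $g_N$, and redefine $L,H,Z$ accordingly. Now $\mathfrak z\subset\mathfrak l$, and the identity component $Z^0$ is abelian. A nontrivial finite group cannot act freely on a contractible manifold. So $Z^0$ contains no torus, and $\exp:\mathfrak z\to Z^0$ is an isomorphism.

Let $A$ be the group of diffeomorphisms that normalize $\mathfrak l$, and let $A_x$ be the stabilizer of $x$. The map $g\mapsto g_*$ identifies $A_x$ with the real algebraic group of automorphisms of $\mathfrak l$ that preserve $\mathfrak l_x$. It is injective because $Z$ acts freely. It is surjective because $L$ is simply connected and its stabilizers are connected. Hence $A$ is a quotient of $L\rtimes A_x$, and so it is a Lie group acting analytically. This description is equally valid before $\mathfrak l$ is enlarged. Algebraic stabilizers are used in a similar way by Gromov (1988).

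Let $\Omega_k$ be the set of $a\in N^k$ such that $g_ia\to a$ implies $g_i\to1$ in $A$.

*Claim: if the closure of $\{a_1,a_2,\dots\}$ is not null, then $a_{1:k}\in\Omega_k$ for large $k$.*

Let $A'$ be the subgroup of $A_{a_1}$ that preserves every $\mathfrak l_{a_j}$. By the Noetherian property, finitely many of these conditions define it. For $b\in A'$, analyticity gives $\mathfrak l_{bx}=\mathfrak l_x$ for all $x$. Thus $bx=\exp(c_b(x))x$ for an analytic function $c_b:N\to\mathfrak z$ with $c_b(a_1)=0$. Differentiating along $v\in\mathfrak l$ gives
$$(b_*-\mathrm{id})v-(vc_b)(x)\in\mathfrak l_{bx}=\mathfrak l_x.\tag{5}$$

Consider all pairs $(\beta,c)$ such that $\beta\in\mathrm{End}(\mathfrak l)$, the function $c:N\to\mathfrak z$ is analytic, $c(a_1)=0$, and $\beta v-(vc)(x)\in\mathfrak l_x$ for all $v$ and $x$. They form a vector space. Since $\mathfrak z\cap\mathfrak l_x=0$ and $\mathfrak l$ is transitive, $\beta$ determines $c$, so this space is finite-dimensional. Conversely, $c$ determines $\beta$, and the values $c(a_j)$ determine $c$. Finitely many of these values therefore determine $\beta$, linearly. Choose $k$ large enough for both finiteness statements.

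Now suppose $g_ia_{1:k}\to a_{1:k}$. After multiplying $g_i$ by elements that tend to $1$, we may assume $g_i\in A_{a_1}$. Orbits of real algebraic actions are locally closed, and hence homeomorphic to the corresponding coset spaces (Zimmer, 1984, Sections 2.1 and 3.1). Apply this to the orbit of $(\mathfrak l_{a_1},\dots,\mathfrak l_{a_k})$ in a product of Grassmannians. After a second correction that tends to $1$, we may assume $g_i\in A'$.

Since $Z$ acts freely and properly, $c_{g_i}(a_j)\to0$ for $j\le k$. By (5) and the choice of $k$, $(g_i)_*\to\mathrm{id}$. This proves the claim.

The set $\Omega_k$ is invariant. It is Borel, being defined by the conditions $\inf_{g\notin W}\operatorname{dist}(ga,a)>0$ for $W$ in a countable neighbourhood base at $1$. The group $A$ acts freely on it. Its orbits are locally compact, hence locally closed, so the saturations of countably many open sets separate them.

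Burgess (1979) proves the following. If a Polish group acts continuously on a Polish space, and countably many invariant Borel sets separate the orbits in an invariant Borel subset, then that subset has a Borel transversal. By freeness, we obtain a Borel map $\sigma_k:\Omega_k\to A$ with $\sigma_k(ga)=g\sigma_k(a)$.

Fix countable Borel partitions $\mathcal R_n$ of $N$ with mesh tending to zero. Given $a\in N^n$, take the least $k\le n$ with $a_{1:k}\in\Omega_k$, and use the partition $\sigma_k(a_{1:k})\mathcal R_n$. If there is no such $k$, use the trivial partition. This gives (i).

Random anchors are almost surely dense in the support of $\mu$, which is not null. By the claim, the chosen element of $A$ is eventually defined and independent of $n$. This gives (ii). ∎

### D. Proofs of Theorem 7 and Corollary 8

**Theorem 7.** Invariance follows from Lemma 6(i). Each batch statistic is unbiased and lies in $[-2,2]$. If $s_n\le m$, there are at least $m/(2s_n)$ batches, so the root mean square error of the $n$-th average is at most $2\sqrt{2s_n/m}$. This bound also holds if $s_n>m$, because $\mathcal M^2\le2$. Since $\sum2^{-n}s_n=2d+4$, the inequalities of Minkowski and Jensen give
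$$\|\widehat I_{\mathbf G}-I_{\mathbf G}\|_{L^2}\le\sum_n2^{-n}\,2\sqrt{2s_n/m}\le4\sqrt{(d+2)/m}.$$
One observation changes the $n$-th average by at most $8s_n/m$. Summing gives the robustness bound.

If the $\pi_l(X^l)$ are independent, every term of (2) vanishes. Conversely, let $I_{\mathbf G}(P)=0$, and let $\mu$ and $\mu'$ be the images of $P$ and $P^\otimes$ under $\boldsymbol\pi$. Their marginals are absolutely continuous, because each $\pi_l$ is a submersion. We can therefore fix an anchor sequence for which Lemma 6(ii) holds in every block, and for which $\mu$ and $\mu'$ agree on all product cells $C_n(y)$ for every $n$. For bounded continuous $f$, dominated convergence gives
$$\Big|\int f\,d\mu-\int f\,d\mu'\Big|\le\int\operatorname{osc}\big(f,C_n(y)\big)\,d\mu(y)\to0.$$
Hence $\mu=\mu'$. ∎

**Corollary 8.** Theorem 7 gives (d)⇒(c)⇒(a). It also gives (c)⇒(b), by rejecting when $\widehat I_{\mathbf G}>m^{-1/4}$.

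If (d) fails, then $B\ne0$, since the fibres of $\pi$ are connected. Choose a coordinate box in which $\pi$ does not depend on the first coordinate. On $d$ copies of this box, take $P\in\mathcal P_0$ under which the first coordinates of $X^1$ and $X^2$ are dependent, while all other coordinates are independent of them and of each other. Then $P\ne P^\otimes$, but the two laws have the same image under $\boldsymbol\pi$. By Theorem 5, both (a) and (b) fail.

Theorem 4 gives (d)⇒(e). Finally, assume (e). The differentials of the coordinates $y$ are rigid, so they vanish on $D$. Each $dt^j$ either vanishes on $D$ or is ordinal. Hence $B=0$, and (d) follows. ∎
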